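# Exact Time and Initialization Scale for Neuron Alignment in Two-layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how long neuron alignment takes, and how small the initialization must be, when gradient flow trains a two-layer ReLU network on $n$ unit inputs whose label-signed correlations are at least $\mu>0$. Min, Mallada and Vidal proved alignment within time $\mathcal O(\log n/\sqrt\mu)$ from an initialization of scale $\exp(-\mathcal O(n\log n/\sqrt\mu))$. For neurons that start active on some input of their own class, we show that the worst-case time is exactly $\operatorname{arcosh}(1/\mu)$, independently of $n$. The initialization, however, must be exponentially small. The critical scale is $\exp(-(1+o(1))\,n\operatorname{arcosh}(1/\mu))$ if these neurons must align before the weights grow. It is $\exp(-(1+o(1))\,n\operatorname{arcosh}(1/\gamma))$, with $\gamma^2=\mu+(1-\mu)/n$, if they may align at any time. For $\mu\le1/n$, an exponent of order $n\log n$ is therefore necessary even with unlimited training.

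## 1 Introduction

Overparametrized networks trained by gradient methods tend to find simple solutions, and small initialization is one known cause. For two-layer ReLU networks, Maennel et al. [1] described the mechanism: neurons first rotate toward a few data-dependent directions, and only then grow in norm. This early alignment has since been analyzed for orthogonal inputs [2], correlated inputs [3], and more general data [4, 5].

A basic setting for this theory is *orthogonally separable* data [6, 7], where inputs are positively correlated within a class and negatively correlated across classes. For such data, Min, Mallada and Vidal [8] bounded the alignment time and the initialization scale explicitly in terms of the sample size $n$ and the separation $\mu$. Their analysis also underlies a later proof of neural collapse [9]. These bounds are sufficient conditions, and the scale they prescribe is far below those used in practice. It is natural to ask how much of this is an artifact of the proof. Boursier and Flammarion [4] likewise leave open how their scale threshold depends on $n$.

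**Paper contributions:** We prove matching upper and lower bounds, with exact leading constants, in the setting of [8]. The alignment time does not depend on $n$ and is only logarithmic in $1/\mu$. The exponential dependence of the scale on $n$ cannot be removed. Its rate is set by the smallest correlation when alignment must happen early, and by the worst-case margin when it may happen at any time.

**Notations:** We write $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms, and $\sigma(s)=\max\{s,0\}$. For $s\in(0,1]$, $\mu\in(0,1)$ and integers $k\ge1$, let
$$
\tau(s)=\operatorname{arcosh}\frac1s=\operatorname{arsinh}\frac{\sqrt{1-s^2}}{s},\qquad
\bar\tau(\mu)=2\operatorname{arsinh}\frac{\sqrt{(1-\mu)/2}}{\mu},\qquad
\gamma_k=\sqrt{\mu+\frac{1-\mu}k}.
$$
The function $\tau$ is decreasing. As $\mu\to0$, $\tau(\mu)=\log(2/\mu)+o(1)$ and $\bar\tau(\mu)=\log(2/\mu^2)+o(1)$.

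## 2 Preliminaries

### 2.1 Problem setting

The data are unit vectors $x_1,\dots,x_n\in\mathbb R^D$, not necessarily distinct, with labels $y_i\in\{\pm1\}$. Both labels occur, and we write $z_i=y_ix_i$. The network and the loss are
$$
f(x)=\sum_{j=1}^hv_j\sigma(\langle w_j,x\rangle),\qquad \mathcal L=\sum_{i=1}^n\ell(y_if(x_i)),
$$
where $\ell(q)=e^{-q}$ or $\ell(q)=2\log(1+e^{-q})$. In both cases $-\ell'$ is decreasing and
$$
e^{-|q|}\le-\ell'(q)\le\min\{e^{|q|},2e^{-q}\}.\tag{1}
$$

Put $\lambda_i=-\ell'(y_if(x_i))$. A *solution* of gradient flow is a locally absolutely continuous curve on $[0,\infty)$ such that, for almost every $t$,
$$
\dot w_j=v_j\sum_i\lambda_is_{ij}z_i,\qquad \dot v_j=\sum_i\lambda_iy_i\,\sigma(\langle w_j,x_i\rangle).\tag{2}
$$
Here $s_{ij}\in[0,1]$ equals $1$ if $\langle w_j,x_i\rangle>0$ and $0$ if $\langle w_j,x_i\rangle<0$. This includes all Clarke solutions and the Carathéodory solutions constructed in [8]. Both our upper and lower bounds hold for every solution.

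As in [8], the initialization is balanced: $|v_j(0)|=\|w_j(0)\|>0$. With $W=[w_1,\dots,w_h]$, we define the initialization scale and the end of the early phase by
$$
\epsilon=\|W(0)\|_F<1,\qquad T=\inf\{t:\|W(t)\|_F=1\}.
$$
By (2), $v_j^2-\|w_j\|^2$ is conserved and $|\dot v_j|\le|v_j|\sum_i\lambda_i$. Hence $v_j$ keeps its sign and $r_j:=\|w_j\|=|v_j|$ stays positive.

**Remark 1.** Our $\epsilon$ corresponds to $\sqrt h\,\epsilon$ in [8]. Averaging the loss would multiply all times by $n$ and leave the critical scales unchanged.

### 2.2 Alignment time and initialization scale: an overview

**Prior analysis:** The proof in [8] replaces each $\lambda_i$ by $1$, which is accurate for a time of order $\frac1n\log\frac1\epsilon$. It shows that activation patterns change monotonically, and that a pattern with $n_a$ active inputs lasts for time $\mathcal O(1/(n_a\sqrt\mu))$. Summing over patterns gives $\mathcal O(\log n/\sqrt\mu)$. The scale is then chosen so that this time fits inside the window of accuracy.

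**Gaps in the prior analysis:** The sum charges every pattern its worst-case duration, although these cases need not occur together. The argument also stops when the window closes. Since the weights diverge, a neuron might still align later, so it is not clear that small initialization is needed for alignment at all.

**Goal of this paper:** We close both gaps by following the exact dynamics, with time measured separately for each input. We call
$$
\Lambda_i(t)=\int_0^t\lambda_i(s)\,ds
$$
the *clock* of $x_i$.

## 3 Sharp Bounds for Neuron Alignment with Small Initialization

We use the data assumption of [8] throughout.

**Assumption 1.** $\langle z_i,z_k\rangle\ge\mu$ for all $i,k$, where $0<\mu<1$.

An input $x_i$ is an *own* input of neuron $j$ if $y_i=\operatorname{sign}v_j$, and a *foreign* input otherwise. The neuron is *active* on $x_i$ if $\langle w_j,x_i\rangle>0$. We call it

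- *aligned* if it is active on exactly its own inputs, which means $w_j\in\mathcal S_{\operatorname{sign}v_j}$ in the notation of [8];
- *dead* if it is active on no input;
- *seeded* if it is active on some own input at time $0$;
- *opposed* if $v_j\langle w_j,z_i\rangle<0$ for all $i$.

Seeded neurons are those for which [8] guarantees alignment, and they never die. A Gaussian neuron is seeded with probability at least $1/2$.

If neuron $j$ starts opposed, let $\phi_j$ be the angle between $w_j(0)$ and the sum of its foreign inputs. Otherwise let $\phi_j=\pi/2$, so that $\tau(\sin\phi_j)=0$. Assumption 2 of [8] says that every $\phi_j$ is positive.

### 3.1 Main results

**Theorem 1 (Alignment time).** Let $\delta>0$.

1. *(Upper bound)* For a neuron with $\phi_j>0$, set
$$
t_1=\begin{cases}\tau(\mu)+\delta&\text{if it is seeded},\\ \bar\tau(\mu)+\tau(\sin\phi_j)+\delta&\text{otherwise}.\end{cases}
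$$
There is $c=c(\mu,\delta,\phi_j)>0$ such that, if $\epsilon\le c\,n^{-1/2}e^{-nt_1}$, then $t_1\le T$ and the neuron is aligned or dead at some time $t\le t_1$.
2. *(Lower bound)* For every $n\ge4$ there is a dataset in $\mathbb R^2$ with a seeded direction from which a neuron is not aligned up to time $\tau(\mu)-\delta$. There is also a dataset in $\mathbb R^3$ with a non-opposed direction from which it is neither aligned nor dead up to time $\bar\tau(\mu)-\delta$. Both hold for all sufficiently small $\epsilon$, whatever the other neurons are.

The *critical scale* of a property is the supremum of all $\epsilon_0\le1$ such that the property holds whenever $\epsilon<\epsilon_0$. It must hold for every dimension and width, every dataset of size $n$ satisfying Assumption 1, every balanced initialization and every solution. We consider three properties:

- $\epsilon_{\rm early}$: every seeded neuron is aligned by time $T$;
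- $\epsilon_{\rm all}$: every neuron that does not start opposed is aligned or dead at some time $t\le T$;
- $\epsilon_\infty$: every seeded neuron is aligned at some finite time.

**Theorem 2 (Critical scales).**

1. *(Early alignment)* For $n\ge3$,
$$
(n-2)\,\tau(\mu)-2\ \le\ \log\frac1{\epsilon_{\rm early}}\ \le\ n\,\tau(\mu)+1 .
$$
For fixed $\mu$, $\frac1n\log\frac1{\epsilon_{\rm all}}\to\bar\tau(\mu)$ as $n\to\infty$.
2. *(Eventual alignment)* We have $\log\frac1{\epsilon_\infty}\le n\,\tau(\gamma_n)+1$. For every $\mu_0<1$, uniformly over $\mu\in(0,\mu_0]$,
$$
\log\frac1{\epsilon_\infty}=(1+o(1))\;n\,\tau\!\left(\sqrt{\mu+\frac{1-\mu}n}\right)\qquad(n\to\infty).
$$

For fixed $\mu$ the last rate tends to $\tau(\sqrt\mu)$. Random initialization does not improve it.

**Corollary 1 (Gaussian initialization).** Fix $\mu$ and $0<A<\tau(\sqrt\mu)$. There are $D$ and $c>0$ such that, for all large $n$, some dataset of size $n$ in $\mathbb R^D$ has the following property. Let $W(0)=\epsilon W_0/\|W_0\|_F$, where $W_0$ has independent standard Gaussian entries, and let the signs of the $v_j$ be independent and uniform. With probability at least $1-3e^{-ch}$, for every $\epsilon\in[e^{-An},c]$, at least $ch$ seeded neurons are active on exactly one input at all times.

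We make the following remarks.

**What can be improved:** The time bound loses its factor $\log n$, and $1/\sqrt\mu$ becomes $\log(1/\mu)$. For small $\mu$, the scale needed for early alignment is roughly $(\mu/2)^n$ for seeded neurons and $(\mu^2/2)^n$ for all non-opposed neurons.

**What cannot be improved:** For $\mu\le1/n$, Theorem 2 gives $\epsilon_\infty=\exp(-(\frac12+o(1))\,n\log n)$. So the exponent $n\log n$ does occur. It comes from a margin of order $n^{-1/2}$, and not from the number of activation changes.

**Early versus eventual alignment:** For fixed $n\ge3$, $\epsilon_{\rm early}\to0$ as $\mu\to0$, whereas $\epsilon_\infty\ge e^{-1}(2\sqrt n)^{-n}$ for every $\mu>0$. Between the two scales all seeded neurons align, but some may do so only after the weights have grown.

**Scope of the lower bounds:** They are worst-case statements, and the examples repeat inputs. They concern alignment only. Unaligned neurons keep norm at most $2r_j(0)/\mu$ (Lemma 2), and we do not claim that such small scales are needed for the loss to converge. The term $\tau(\sin\phi_j)$ is proved only as an upper bound.

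### 3.2 Comparison with prior work

**Alignment under orthogonally separable data:** Phuong and Lampert [6] and Wang and Pilanci [7] do not give rates in $n$ and $\mu$. From [8] we take the cone generated by the $z_i$ and the monotonicity of activation patterns. Our Lemma 3 sharpens their bound on the duration of the early phase.

The closest later result is by Xiang and Chakraborty [10], for a convolutional model. Using a potential function, they bound the alignment time of seeded neurons without the factor $\log n$. Their cone-width assumption forces the signal correlations to be at least $63/65$, and their conditions are sufficient ones. Our results cover all $\mu\in(0,1)$ and come with matching lower bounds.

**Other related work:** The solution of the directional dynamics by hyperbolic functions, for a fixed activation pattern, is used in [2, 3]. Lemma 1 turns it into an inequality that survives changes of pattern and arbitrary loss weights. That non-support vectors have integrable gradients is known for linear classifiers from Soudry et al. [11], and Lemma 7 is related to margin maximization in linear networks [12]. We prove the versions we need directly.

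### 3.3 Proof sketch

Let $u_j=\operatorname{sign}(v_j)w_j$, and let $K$ be the convex cone generated by $z_1,\dots,z_n$. The bounds for seeded neurons rest on one inequality, which does not require small weights.

**Lemma 1.** Suppose neuron $j$ is active on an own input $x_i$ at time $t_0$, and let $b\in K$ be a unit vector. If $\langle u_j(t),b\rangle\le0$ for some $t\ge t_0$, then
$$
\Lambda_i(t)-\Lambda_i(t_0)<\tau(\langle b,z_i\rangle).
$$
In particular, the neuron is aligned once $\Lambda_i(t)-\Lambda_i(t_0)\ge\tau(\mu)$.

**Early alignment:** While the weights are small, all clocks run at nearly unit speed. They reach about $\frac1n\log\frac1\epsilon$ by time $T$, so $\log\frac1\epsilon\approx n\tau(\mu)$ suffices.

**Eventual alignment:** A neuron only has to activate one own input whose clock diverges. We show that every input with a bounded clock has correlation at least $\gamma_n$ with a direction in the cone of those inputs. Applying Lemma 1 to that direction replaces $\tau(\mu)$ by $\tau(\gamma_n)$.

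**Lower bounds:** One heavily repeated input ends the early phase as soon as possible. A simplex of inputs makes the margin nearly as small as possible. One further input $x_*$ lies just beyond the margin, so its clock almost stops once the simplex is fitted. A neuron active only on $x_*$ then freezes before it activates anything else.

## 4 Conclusion

For orthogonally separable data, the worst-case alignment time is independent of the sample size, but the worst-case initialization scale is exponentially small in it. We determined the constants in both statements. The exact scale for eventual alignment or death of unseeded neurons remains open, as does the case of unbalanced initialization.

## A Proof of Lemma 1: Neuron Dynamics and Clocks

Differential inequalities hold almost everywhere. We write $\mathcal I_+=\{i:y_i=1\}$ and $\mathcal V_+=\{j:v_j>0\}$, and call the neurons in $\mathcal V_+$ positive. By (2),
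$$
\dot u_j=r_jg_j,\qquad g_j=\sum_i\lambda_is_{ij}z_i\in K.\tag{3}
$$
The preactivation $\langle w_j,x_i\rangle$ equals $\langle u_j,z_i\rangle$ for own inputs and $-\langle u_j,z_i\rangle$ for foreign inputs.

### A.1 Auxiliary lemmas

**Lemma 2.** Let $\kappa_j(t)=u_j(t)-u_j(0)$ and $\nu=2\epsilon^2/\mu$.

1. We have $\kappa_j\in K$. Both $\|\kappa_j\|$ and $\langle u_j,b\rangle$, for any $b\in K$, are nondecreasing. Thus own activations are never lost and foreign activations are never gained.
2. While neuron $j$ is not aligned, $\|\kappa_j\|\le r_j(0)/\mu$ and $r_j\le2r_j(0)/\mu$.
3. The neurons for which $x_i$ is foreign contribute at most $\nu$ in absolute value to $f(x_i)$. Hence $\lambda_i\le e^\nu$. If no neuron starts active on a foreign input, then $\lambda_i\le1$.

*Proof.* The first part follows from (3), since vectors in $K$ have nonnegative inner products.

If $\kappa=\sum_kc_kz_k$ with $c_k\ge0$, then $\langle\kappa,z_i\rangle\ge\mu\sum_kc_k\ge\mu\|\kappa\|$. An unaligned neuron has $\langle u_j,z_i\rangle\le0$ for some $i$. Thus $\mu\|\kappa_j\|\le\langle\kappa_j,z_i\rangle\le r_j(0)$, which gives the second part.

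A neuron active on a foreign input is unaligned, and its preactivation there is at most $r_j(0)$. It therefore contributes at most $2r_j(0)^2/\mu$. Summing gives $y_if(x_i)\ge-\nu$, and (1) applies. Without foreign activations, $y_if(x_i)\ge0$. ∎

The next two lemmas bound $T$ from below and from above.

**Lemma 3.** Let $M=\|W\|_F^2$. Then $M(t)\le e\,\epsilon^2e^{2nt}$ for $t\le T$. If $\log\frac1\epsilon\ge nL+1$ with $L\ge0$, then every clock is at least $L$ at some finite time $t\le T$.

*Proof.* Since $|f(x_i)|\le M$, (1) gives $e^{-M}\le\lambda_i\le e^M$, and so $\dot M\le2ne^MM$. While $M\le1$,
$$
\frac d{dt}(\log M-M)\le2ne^M(1-M)\le2n,
$$
which proves the first claim.

Write that bound as $M(t)\le e^{2n(t-\bar T)}$, where $\bar T=\frac1n(\log\frac1\epsilon-\frac12)$. Then $\bar T\le T$, and
$$
\Lambda_i(\bar T)\ge\int_0^{\bar T}(1-M)\,dt\ge\bar T-\frac1{2n}\ge L.\qquad∎
$$

**Lemma 4.** Suppose a positive input $a$ occurs $N$ times. Let $P^2=\sum_{j\in\mathcal V_+}\sigma(\langle w_j,a\rangle)^2$, and assume $P_0:=P(0)>0$. Let $T_+$ be the first time at which $\sum_{j\in\mathcal V_+}r_j^2=1$. Then
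$$
T\le T_+\le\frac{\log(1/P_0)+2}N .
$$

*Proof.* Clearly $T\le T_+$. Before $T_+$ we have $P\le1$, and $f(a)\le P$ by Cauchy–Schwarz. So each copy of $a$ has $\lambda_i\ge e^{-P}$. A positive neuron active on $a$ satisfies
$$
\frac d{dt}\langle w_j,a\rangle\ge Ne^{-P}r_j\ge Ne^{-P}\langle w_j,a\rangle.
$$
Hence $\dot P\ge Ne^{-P}P$, and $NT_+\le\int_{P_0}^1\frac{e^p}p\,dp\le\log\frac1{P_0}+e-1$. ∎

### A.2 Proof of Lemma 1

We drop the index $j$ and put $\rho=\langle b,z_i\rangle\ge\mu$. By Lemma 2, throughout $[t_0,t]$,
$$
p:=\langle u,z_i\rangle>0,\qquad q:=-\langle u,b\rangle\ge0 .
$$
In particular $b\ne z_i$, so $\rho<1$. The unit vector $(\rho z_i-b)/\sqrt{1-\rho^2}$ is orthogonal to $z_i$. The component of $u$ along it is
$$
\zeta=\frac{\rho p+q}{\sqrt{1-\rho^2}}>0,
$$
and therefore $r^2\ge p^2+\zeta^2$.

Every term of $g$ has nonnegative inner product with $z_i$ and with $b$. Keeping only the term $\lambda_iz_i$ gives $\dot p\ge r\lambda_i$ and $-\dot q\ge\rho r\lambda_i$. Hence
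$$
\frac d{dt}\frac p\zeta=\frac{\dot pq-p\dot q}{\sqrt{1-\rho^2}\,\zeta^2}\ge\frac{r\lambda_i}\zeta\ge\lambda_i\sqrt{1+(p/\zeta)^2}.
$$
So $\operatorname{arsinh}(p/\zeta)$ increases by at least $\Lambda_i(t)-\Lambda_i(t_0)$. On the other hand, $0<p/\zeta\le\sqrt{1-\rho^2}/\rho$, so it stays in $(0,\tau(\rho)]$. This proves the inequality.

If the clock has advanced by $\tau(\mu)$, taking $b=z_k$ shows that $\langle u,z_k\rangle>0$ for every $k$. The neuron is then aligned. ∎

## B A Family of Hard Datasets

Fix integers $k,m\ge1$ with $N:=n-2-(k-1)m\ge m$, and write $\gamma=\gamma_k$. Let $a_1,\dots,a_k\in\mathbb R^{k+1}$ be unit vectors with pairwise inner products $\mu$. Their mean is $\gamma e_0$ for a unit vector $e_0$, and $\langle a_l,e_0\rangle=\gamma$ for every $l$. Let $e_*$ be a unit vector orthogonal to all the $a_l$. For $\rho\in[\mu/\gamma,1)$, set
$$
x_*=\rho e_0+\sqrt{1-\rho^2}\,e_* .
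$$

The positive class consists of $N$ copies of $a_1$, $m$ copies of each other $a_l$, and one copy of $x_*$. The negative class is the single input $-x_*$. Since $\langle x_*,a_l\rangle=\rho\gamma\ge\mu$, Assumption 1 holds.

We write $\lambda_*$ and $\Lambda_*$ for the loss weight and clock of $x_*$, and apply Lemma 4 with $a=a_1$. The case $k=m=1$, $\rho=\mu$ is called the *planar dataset*.

**Lemma 5.** For every $L\in[0,\tau(\rho))$ there is a nonempty open cone $\mathcal C_L$ with the following property. A positive neuron that starts in $\mathcal C_L$ is active on $x_*$, and on no other input, as long as $\Lambda_*(t)\le L$.

*Proof.* Write each $w\notin\mathbb Rx_*$ as $w=w^\perp+\|w^\perp\|\sinh(s)\,x_*$ with $w^\perp\perp x_*$. Let $\Phi_L(w)$ be the vector obtained by replacing $s$ with $s+L$. Define the open cone
$$
\mathcal C_L=\{w:\ s>0,\ \langle\Phi_L(w),a_l\rangle<0\text{ for all }l\}.
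$$
Since $\langle x_*,a_l\rangle>0$, the same inequalities hold for $\Phi_{L'}(w)$ when $0\le L'\le L$.

While the neuron is strictly inactive on all the $a_l$, it follows $\dot w=\lambda_*\|w\|x_*$. Thus $w^\perp$ is constant, $\dot s=\lambda_*$, and $w(t)=\Phi_{\Lambda_*(t)}(w(0))$. This continues as long as $\Lambda_*\le L$.

Finally, for $w^\perp=-\sqrt{1-\rho^2}\,e_0+\rho e_*$ we have
$$
\langle\Phi_L(w),a_l\rangle=\gamma\big(\rho\sinh(s+L)-\sqrt{1-\rho^2}\big).
$$
This is negative for $0<s<\tau(\rho)-L$, so $\mathcal C_L$ is nonempty. ∎

**Lemma 6.** Suppose $\rho=(1+\theta)\gamma<1$ with $0<\theta\le1$. For every initialization with $\epsilon\le\theta\mu/12$ and $P_0>0$,
$$
\Lambda_*(\infty)\le e^\nu\,\frac{\log(1/P_0)+2}N+\frac8{\theta m}.
$$

*Proof.* By Lemmas 2 and 4, the first term bounds $\Lambda_*(T_+)$. From now on let $t\ge T_+$. With sums over $j\in\mathcal V_+$, define
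$$
B=\sum_j\|\kappa_j\|^2,\qquad Q=\gamma\sum_j\|\kappa_j\|\langle\kappa_j,e_0\rangle,\qquad f_+(x)=\sum_jr_j\sigma(\langle w_j,x\rangle).
$$
Since $B$ is nondecreasing, $\sqrt B\ge1-\epsilon\ge11/12$. Checking the generators of $K$ shows that every $\kappa\in K$ has $\langle\kappa,e_0\rangle\ge\gamma\|\kappa\|$ and $\langle\kappa,e_*\rangle\ge0$. In particular $Q\ge\gamma^2B\ge\mu B$.

*The outputs are controlled by $Q$.* Let $x$ be a positive input. Then $r_j$ and $\sigma(\langle w_j,x\rangle)$ differ by at most $r_j(0)$ from $\|\kappa_j\|$ and $\langle\kappa_j,x\rangle$, respectively. Hence
$$
\Big|f_+(x)-\sum_j\|\kappa_j\|\langle\kappa_j,x\rangle\Big|\le2\epsilon\sqrt B+\epsilon^2\le3\epsilon B\le\frac{\theta Q}4 .
$$
Using $\frac1k\sum_la_l=\gamma e_0$ and $\langle\kappa_j,x_*\rangle\ge\rho\langle\kappa_j,e_0\rangle$, we obtain
$$
\frac1k\sum_lf_+(a_l)\le\Big(1+\frac\theta4\Big)Q,\qquad f_+(x_*)\ge\Big(1+\frac{3\theta}4\Big)Q .
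$$
On positive inputs $f_+-\nu\le f\le f_+$, and $\nu\le1/72$. Write $\lambda(a_l)$ for the loss weight of one copy of $a_l$. Then (1) and Jensen's inequality give
$$
\sum_l\lambda(a_l)\ge k\,e^{-(1+\theta/4)Q},\qquad\lambda_*\le3e^{-(1+3\theta/4)Q}.\tag{4}
$$

*Growth of $Q$.* Both factors in every term of $Q$ are nonnegative and nondecreasing. An aligned positive neuron has $\langle g_j,e_0\rangle\ge\gamma m\sum_l\lambda(a_l)$. By Lemma 2,
$$
\sum_{j\in\mathcal V_+\text{ aligned}}\|\kappa_j\|r_j\ge B-\frac{\epsilon^2}{\mu^2}-\epsilon\sqrt B\ge\frac{11}{12}\cdot\frac{10}{12}-\frac1{144}\ge\frac34 .
$$
Since $k\gamma^2\ge1$, (4) yields $\dot Q\ge\frac34m\,e^{-(1+\theta/4)Q}$. Therefore $\lambda_*\le\frac4me^{-\theta Q/2}\dot Q$, and integration gives $\int_{T_+}^\infty\lambda_*\,dt\le\frac8{\theta m}$. ∎

## C Proof for Theorem 1: Alignment Time

### C.1 Upper bound

We drop the index $j$. For small $c$, Lemma 3 gives $t_1\le T$ and $M\le ec^2/n$ on $[0,t_1]$. By (1),
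$$
|\lambda_i-1|\le\eta/n\quad\text{on }[0,t_1],\qquad\text{where }\eta=6c^2.\tag{5}
$$
We take $\eta$ small in terms of $\mu,\delta,\phi$. For a seeded neuron, $\Lambda_i(t_1)\ge(1-\eta)t_1\ge\tau(\mu)$, and Lemma 1 applies. For any other neuron we argue in two steps.

**Leaving the opposed region.** Suppose the neuron starts opposed. Let $\bar z$ be the sum of the $z_i$ over its foreign inputs, so $\|\bar z\|\ge1$. Let $\chi$ be the cosine of the angle between $u$ and $\bar z$, so $\chi(0)=-\cos\phi$.

While the neuron is opposed, $\chi<0$ and $\|g-\bar z\|\le\eta$. Since $\frac d{dt}\frac ur=(I-uu^\top/r^2)g$, we get $\dot\chi\ge1-\chi^2-\eta$. If $\eta<\sin^2\phi$, then $\chi$ increases and
$$
\frac d{dt}\operatorname{artanh}\chi\ge1-\frac\eta{\sin^2\phi}.
$$
Now $\operatorname{artanh}(\cos\phi)=\tau(\sin\phi)$. For small $\eta$, the neuron therefore ceases to be opposed at a time $t'\le\tau(\sin\phi)+\delta/2$. If it does not start opposed, take $t'=0$. In both cases $\langle u(t'),z_k\rangle\ge0$ for some $k$.

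**Reaching alignment or death.** Let $\Delta=\bar\tau(\mu)+\delta/2$ and $t''=t'+\Delta\le t_1$. Suppose that the neuron is neither aligned nor dead at any time in $[t',t'']$. Then $\langle u(t''),z_l\rangle\le0$ for some $l$. Define
$$
H=\sum_{i\text{ own}}\sigma(\langle u,z_i\rangle)-\sum_{i\text{ foreign}}\sigma(-\langle u,z_i\rangle),\qquad\omega=\sqrt{1-\eta}.
$$
Each signed term of $H$ is nondecreasing, and the term of an active input grows at rate at least $\lambda_ir$. With (2) and (5), this gives
$$
\dot H\ge\omega^2r,\qquad|\dot r-H|\le\eta r .
$$
Choose $t_*\in[t',t'']$ with $H\le0$ on $[t',t_*)$ and $H\ge0$ on $(t_*,t'']$. Put $r_*=r(t_*)$.

After $t_*$, the functions $R(s)=e^{\eta s}r(t_*+s)$ and $G(s)=e^{\eta s}H(t_*+s)$ satisfy $G\ge0$, $R'\ge G$ and $G'\ge\omega^2R$. Hence
$$
R(s)\ge r_*+\omega^2\int_0^s(s-s')R(s')\,ds',
$$
and iterating gives $R(s)\ge r_*\cosh\omega s$. Before $t_*$, the same argument applies to $e^{\eta s}r(t_*-s)$ and $-e^{\eta s}H(t_*-s)$. Thus
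$$
r(t)\ge r_*e^{-\eta\Delta}\cosh\big(\omega(t-t_*)\big)\qquad\text{on }[t',t''].
$$

Because some input is active, every $\langle u,z_i\rangle$ grows at rate at least $\mu\omega^2r$. We use this for $z_k$ on $[t',t_*]$ and for $z_l$ on $[t_*,t'']$. Since $\|z_k-z_l\|\le\sqrt{2-2\mu}$,
$$
r_*\sqrt{2-2\mu}\ \ge\ \langle u(t_*),z_k-z_l\rangle\ \ge\ \mu\omega^2\int_{t'}^{t''}r\,dt\ \ge\ 2\mu\omega r_*e^{-\eta\Delta}\sinh\frac{\omega\Delta}2 .
$$
The last step uses the convexity of $\sinh$ on $[0,\infty)$. At $\eta=0$ this inequality reads $\Delta\le\bar\tau(\mu)$. It therefore fails for small $\eta$, a contradiction. ∎

### C.2 Lower bound

**Seeded neurons.** Take the planar dataset and a positive neuron in $\mathcal C_L$, where $\max\{0,\tau(\mu)-\delta\}<L<\tau(\mu)$. Since $\Lambda_*(t)\le e^\nu t$, Lemma 5 gives the claim for small $\epsilon$.

**Non-opposed neurons.** Choose $\mu'\in(\mu,1)$, and put $\alpha=\sqrt{(1-\mu')/2}$ and $\alpha'=\sqrt{1-\mu'^2-\alpha^2}$. Choose $\psi_0\in(0,\pi/2)$ with $\tan\psi_0<\alpha/\mu'$, and then a small $\xi$ with $0<\xi<\min\{\psi_0,\pi/2-\psi_0\}$. Consider the following data.

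| Signed input | Label | Copies |
|---|---|---|
| $z_1=(\cos\xi,\ \sin\xi,\ 0)$ | $+1$ | $1$ |
| $z_2=(\cos\xi,\ -\sin\xi,\ 0)$ | $-1$ | $1$ |
| $z_3=(\mu',\ \alpha,\ \alpha')$ | $-1$ | $1$ |
| $z_4=(\mu',\ -\alpha,\ \alpha')$ | $+1$ | $n-3$ |

The pairwise inner products are $\cos2\xi$, $\mu'$ and $\mu'\cos\xi\pm\alpha\sin\xi$. So Assumption 1 holds for small $\xi$.

Start a positive neuron $w=r(\sin\psi,\cos\psi,0)$ at $\psi=-\psi_0$. It is not opposed, because $\langle w,z_3\rangle>0$. While $|\psi|\le\psi_0$, it is strictly inactive on $x_3$ and $x_4$, so it stays in the plane and is not aligned. It is active on $x_1$ when $\psi>-\xi$ and on $x_2$ when $\psi<\xi$, so it is not dead. Its angle satisfies
$$
\dot\psi=\lambda_1s_{1j}\cos(\psi+\xi)+\lambda_2s_{2j}\cos(\psi-\xi)\ge0 .
$$
When $|\psi|>\xi$, only one term is present, and $\dot\psi\le e^\nu\cos\psi$. Reaching $\psi_0$ therefore takes time at least
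$$
2e^{-\nu}\int_\xi^{\psi_0}\frac{d\psi}{\cos\psi}=2e^{-\nu}\big(\operatorname{arsinh}\tan\psi_0-\operatorname{arsinh}\tan\xi\big).
$$
This exceeds $\bar\tau(\mu)-\delta$ when $\mu'$ is close to $\mu$, $\tan\psi_0$ is close to $\alpha/\mu'$, and $\xi$ and $\epsilon$ are small. None of these choices depends on $n$. ∎

## D Proof for Theorem 2: Critical Scales

### D.1 Auxiliary lemma

**Lemma 7.** Let $U=\{k\in\mathcal I_+:\Lambda_k(\infty)=\infty\}$. For every $i\in\mathcal I_+\setminus U$, the cone generated by $\{x_k:k\in U\}$ contains a unit vector $b$ with $\langle b,x_i\rangle\ge\gamma_n$.

*Proof.* Let $\mathcal A$ be the set of positive neurons that ever align, and let $t_0$ be a time at which all of them are aligned. Their foreign preactivations are strictly decreasing, hence negative after $t_0$. For $t>t_0$ and $j\in\mathcal A$ we therefore have
$$
\dot w_j=r_j\sum_{k\in\mathcal I_+}\lambda_kx_k,\qquad\dot r_j\ge0 .
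$$
Put
$$
\beta=\sum_{j\in\mathcal A}r_jw_j,\qquad R=\sum_{j\in\mathcal A}r_j^2,\qquad S=\sum_{k\in\mathcal I_+}\Lambda_k .
$$
By Lemma 2, there is a constant $C$ with $|f(x_k)-\langle\beta,x_k\rangle|\le C$ for all $k\in\mathcal I_+$ and $t>t_0$. Also
$$
\dot R=2\sum_{k\in\mathcal I_+}\lambda_k\langle\beta,x_k\rangle\le2R\dot S.\tag{6}
$$
Since $\lambda_i$ is integrable, $f(x_i)$ is unbounded above. Thus $\mathcal A\ne\emptyset$ and $R\to\infty$, and (6) gives $S\to\infty$.

*Aligned neurons grow at least like $e^{\gamma_nS}$.* Let $\bar x=\sum_kp_kx_k$ be the point of least norm in the convex hull of the positive inputs. Then $\|\bar x\|^2\ge\mu+(1-\mu)\sum_kp_k^2\ge\gamma_n^2$. By minimality, $d=\bar x/\|\bar x\|$ satisfies $\langle d,x_k\rangle\ge\|\bar x\|\ge\gamma_n$ for all $k\in\mathcal I_+$.

For $j\in\mathcal A$ we have $\langle w_j(t_0),d\rangle>0$ and
$$
\frac d{dt}\langle w_j,d\rangle\ge\gamma_nr_j\dot S\ge\gamma_n\langle w_j,d\rangle\dot S.
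$$
So for some $c>0$,
$$
r_j\ge c\,e^{\gamma_nS}\to\infty\qquad(j\in\mathcal A).\tag{7}
$$

*We claim that $\limsup_{t\to\infty}\langle\beta,x_i\rangle/R\ge\gamma_n$.* Otherwise there is $\gamma'\in(0,\gamma_n)$ with $\langle\beta,x_i\rangle+2C\le\gamma'R$ for all large $t$. Consider any $k\in\mathcal I_+$ at such a time. If $f(x_k)\le f(x_i)$, then $\langle\beta,x_k\rangle\le\gamma'R$. If not, then $\lambda_k\le\lambda_i$. Hence (6) gives
$$
\dot R/R\le2\gamma'\dot S+2n\lambda_i .
$$
As $\lambda_i$ is integrable, $R=\mathcal O(e^{2\gamma'S})$. This contradicts (7).

*Constructing $b$.* The ratio $\langle\beta,x_i\rangle/R$ is a convex combination of the numbers $\langle w_j/r_j,x_i\rangle$, $j\in\mathcal A$. So for some $j\in\mathcal A$, the direction $w_j/r_j$ has a limit point $b$ as $t\to\infty$ with $\langle b,x_i\rangle\ge\gamma_n$. Now
$$
\frac{w_j(t)}{r_j(t)}=\frac{w_j(t_0)}{r_j(t)}+\sum_{k\in\mathcal I_+}x_k\int_{t_0}^t\lambda_k(s)\frac{r_j(s)}{r_j(t)}\,ds .
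$$
Since $r_j$ increases to infinity, the first term tends to zero. So do the terms with $k\notin U$, by dominated convergence. A finitely generated cone is closed, so $b$ lies in the cone generated by $\{x_k:k\in U\}$. ∎

### D.2 Proof for early alignment

If $\log\frac1\epsilon\ge n\tau(\mu)+1$, then Lemmas 3 and 1 show that every seeded neuron is aligned by time $T$.

Conversely, let $0<\log\frac1\epsilon<(n-2)\tau(\mu)-2$. Choose $P_0\in(0,\epsilon)$ and $L<\tau(\mu)$ with $\log\frac1{P_0}+2\le(n-2)L$. On the planar dataset, take a positive neuron at $P_0a_1$, a positive neuron in $\mathcal C_L$, and a negative neuron along $-x_*$, with total norm $\epsilon$.

No neuron is active on a foreign input. Lemmas 2 and 4 therefore give $\Lambda_*(T)\le T\le L$. By Lemma 5, the second neuron is seeded but not aligned at time $T$.

For $\epsilon_{\rm all}$, the first part of Theorem 1 gives $\limsup\frac1n\log\frac1{\epsilon_{\rm all}}\le\bar\tau(\mu)$. Here we use $\tau(\mu)\le\bar\tau(\mu)$, which follows from $\cosh\bar\tau(\mu)=1+(1-\mu)/\mu^2\ge1/\mu$.

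For the lower bound, let $\epsilon=e^{-An}$ with $0<A<\bar\tau(\mu)-\delta$. Use the second example of Appendix C.2, and add a positive neuron of equal norm along $x_4$. Lemma 4 gives $T\le A+o(1)$. For large $n$, the first neuron is thus neither aligned nor dead up to time $T$. Letting $\delta\to0$ finishes the proof. ∎

### D.3 Proof for eventual alignment

**Upper bound.** Suppose a seeded neuron $j$ never aligns. By symmetry we may assume that it is positive, and we let $x_i$ be a positive input on which it starts active.

By Lemma 1, the neuron is never active on an input indexed by $U$. Hence $i\notin U$, and the vector $b$ of Lemma 7 satisfies $\langle w_j(t),b\rangle\le0$ for all $t$. Applying Lemma 1 again gives $\Lambda_i(t)<\tau(\gamma_n)$ for all $t$. By Lemma 3, this forces $\log\frac1\epsilon<n\tau(\gamma_n)+1$.

**Lower bound.** For all $\mu\le1/n$ we have $\tau(\gamma_n)=(\frac12+o(1))\log n$, and a dataset built for $\mu=1/n$ is admissible. So we may assume $\mu\ge1/n$. In Appendix B, take
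$$
\theta=\frac1{\log n},\qquad m=\lceil\log^2n\rceil,\qquad k=\Big\lfloor\frac n{\log^3n}\Big\rfloor,\qquad\rho=(1+\theta)\gamma_k .
$$
Then $N=(1-o(1))n$ and $8/(\theta m)\to0$. For large $n$, $\rho$ is bounded away from $1$, so $\tau(\rho)$ is bounded away from $0$.

Moreover, $\tau(\rho)=(1+o(1))\tau(\gamma_n)$ uniformly in $\mu$. Indeed, if $\mu\ge(\log^4n)/n$, then $\rho/\gamma_n\to1$, so $\tau(\rho)-\tau(\gamma_n)\to0$. Otherwise $\rho$ and $\gamma_n$ are both $n^{-1/2+o(1)}$.

Fix $\delta\in(0,\frac12)$, and set
$$
L=(1-\delta)\tau(\rho),\qquad\epsilon=\exp\big(-(1-2\delta)\,n\,\tau(\rho)\big).
$$
For large $n$ we have $\epsilon\le\theta\mu/12$ and $\nu=o(1)$. Take three neurons of equal norm: a positive one along $a_1$, a positive one in $\mathcal C_L$, and a negative one along $-x_*$. Then $P_0=\epsilon/\sqrt3$, and Lemma 6 gives
$$
\Lambda_*(\infty)\le(1-2\delta+o(1))\,\tau(\rho)\le L .
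$$
By Lemma 5, the second neuron is seeded and never aligns. Hence $\log\frac1{\epsilon_\infty}\ge(1-2\delta-o(1))\,n\,\tau(\gamma_n)$. Since $\delta$ is arbitrary, the proof is complete. ∎

### D.4 Proof of Corollary 1

Since $\gamma_k\to\sqrt\mu$, we can fix $k$, $\theta\in(0,1]$ and $L$ such that $\rho=(1+\theta)\gamma_k<1$ and $A<L<\tau(\rho)$. Fix $m$ with $8/(\theta m)<(L-A)/2$. We use the dataset of Appendix B, so $D=k+1$.

The cone $\mathcal C_L$ has positive Gaussian measure and does not depend on $n$ or $h$. By Chernoff bounds, there is $c'>0$ such that each of the following events fails with probability at most $e^{-c'h}$:

- at least $c'h$ positive neurons start in $\mathcal C_L$;
- at least $c'h$ positive neurons have a column $w$ of $W_0$ with $\langle w,a_1\rangle\ge1$;
- $\|W_0\|_F^2\le2Dh$.

On their intersection, $P_0\ge\epsilon\sqrt{c'/(2D)}$. Choose $c\le\min\{c',\theta\mu/12\}$ with $e^{2c^2/\mu}A<(A+L)/2$. For every $\epsilon\in[e^{-An},c]$, Lemma 6 gives
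$$
\Lambda_*(\infty)\le e^{2c^2/\mu}\,\frac{An+\mathcal O(1)}{n-\mathcal O(1)}+\frac{L-A}2\le L
$$
once $n$ is large. By Lemma 5, every positive neuron that starts in $\mathcal C_L$ is active only on $x_*$ at all times. ∎
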